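# The Number of Directions Required by Nearest-Action Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many actuation directions nearest-action control needs to exponentially stabilize a linear time-invariant system with $m$ inputs and $m$ outputs. The directions and a scalar output gain may be tailored to the system, and the loop must work for all sufficiently fine logarithmic scales of magnitudes. Over the systems satisfying the circle condition for a sector $[k_1,k_2]$ with $0<k_1<k_2$, the worst-case number of directions is exactly a spherical covering number, which grows as $\big(\tfrac{k_2+k_1}{k_2-k_1}\big)^{m+o(m)}$. For $m$ copies of a generic scalar system that a positive gain can stabilize, with directions in opposite pairs, the number is $2m$ if the gain margin is infinite and exponential in $m$ if it is finite. Using Kashin's decomposition, we also obtain third-order channels for which $2m$ unpaired directions suffice although exponentially many paired ones are needed. Finally, an example shows that the circle criterion fails under the weak sector condition proposed for this controller.

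## 1. Introduction

Some actuators, such as banks of pumps or fixed thrusters, can act in only finitely many directions of the input space. Each direction costs hardware, so the number of directions needed for stabilization is a basic design quantity.

Nearest-action control (NAC) operates such an actuator by applying the realizable action closest to a desired linear feedback. Almuzakki, Jayawardhana and Tanwani [2] showed that $m+1$ nonzero actions practically stabilize observable passive systems with $m$ inputs. Almuzakki, Jayawardhana, Tanwani and Vakis [1] then extended each action along its ray, aiming at exponential convergence under a circle condition with a number of actions linear in $m$. This raises the question of which systems admit a linear number of directions, and how many directions the others need.

In the quantized control literature, logarithmic quantizers and their sector bounds are known to be tight for quadratic stabilization of single-input systems [3, 4]. For vector signals, Bullo and Liberzon [5, Section 2.3] combine a logarithmic quantizer with a covering of the sphere, and show that a fine enough covering preserves the decrease of a Lyapunov function. Related conditions for homogeneous systems are given in [6], and coverings also govern gradient methods with quantized directions [7]. These results do not exclude that a few well-chosen directions stabilize any one given plant. Data-rate theorems [8] do not exclude it either, since NAC has infinitely many magnitudes and may switch arbitrarily fast. We know of no earlier lower bound for this problem beyond the $m+1$ directions needed to surround the origin.

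In this paper, the designer chooses the directions and a scalar gain, and exponential stability is required for all sufficiently fine logarithmic magnitudes. We obtain three results.

1. Under the circle condition for $[k_1,k_2]$, $0<k_1<k_2$, the worst-case number of directions is the least number of caps of angular radius $\arcsin\frac{k_2-k_1}{k_2+k_1}$ that cover the sphere. A single plant defeats all smaller sets, even if matrix gains are allowed (Proposition 1).
2. For generic identical channels that a positive gain can stabilize, an infinite gain margin makes every set of directions surrounding the origin work. A finite gain margin forces symmetric sets to be exponentially large. A simple positive pole together with a simple positive zero forces this for all sets (Proposition 3).
3. For identical channels that a gain makes passive and that have no zero at the origin, $2m$ suitable directions give a decay rate and a robustness margin independent of $m$ (Proposition 4). This yields an exponential separation between symmetric and unrestricted sets (Section 4).

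The analysis borrows several known tools. The upper bound in the first result is a small-gain argument in the spirit of [5]. For the lower bound, we place the rank-one perturbations of converse small-gain arguments at separate time scales of one transfer function. The second result uses a Popov-type Lyapunov function [9]; see [10] for recent work on smooth gradient nonlinearities. The third uses Kashin's theorem [11], which was applied to vector quantization in [12]. Its distinction between real and oscillatory zeros resembles Brammer's condition for controllability with positive inputs [13]. We do not use the weak-sector criterion [1, Theorem 1], to which Section 4 gives a counterexample.

Section 2 contains the preliminaries and the problem formulation, Section 3 the main results, Section 4 the examples, and Section 5 the conclusions.

## 2. Preliminaries and Problem Formulation

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\|\cdot\|_T$ for the norm of $L^2(0,T)$. The closed ball of radius $r$ about $a$ is $\mathbb B_r(a)$. The open right half-plane is $\mathbb C_+$, and $H^\infty$ is the space of bounded holomorphic matrix functions on it. A hat denotes the Laplace transform, $*$ convolution on $[0,\infty)$, and $\otimes$ the Kronecker product. Throughout, $m\ge2$.

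### 2.1. Nearest-action control with logarithmic extension

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad u,y\in\mathbb R^m, \tag{1}$$
with transfer function $G(s)=C(sI-A)^{-1}B$. We assume the following.

- **(A0)** The realization $(A,B,C)$ is minimal.

A *direction set* is a finite set $\mathcal U\subset\mathbb R^m$ of unit vectors with $0\in\operatorname{int}(\operatorname{conv}\mathcal U)$. It is *symmetric* if $\mathcal U=-\mathcal U$. The smallest direction sets have $m+1$ elements, and the smallest symmetric ones have $2m$. Put
$$h(z):=\max_{v\in\mathcal U}\langle v,z\rangle,\qquad \alpha:=\min_{\|z\|=1}h(z)\in(0,1).$$

For $\lambda>1$, the action set of [1] is $\mathcal U^\lambda:=\{0\}\cup\{\lambda^jv: j\in\mathbb Z,\ v\in\mathcal U\}$. Let $\Phi_\lambda(z)$ be the convex hull of the points of $\mathcal U^\lambda$ nearest to $z$. The NAC law with gain $k>0$ is
$$u\in\Phi_\lambda(-ky). \tag{2}$$
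The convex hull accounts for sliding motions. The map $\Phi_\lambda$ is upper semicontinuous with compact convex values and linear growth, so absolutely continuous solutions exist for all $t\ge0$. The loop is *globally exponentially stable* (GES) if there are $c,\sigma>0$ such that all solutions satisfy $\|x(t)\|\le ce^{-\sigma t}\|x(0)\|$.

For $\eta\in\mathbb R$, let $Q_\lambda(\eta)$ be the convex hull of the points of $\{0\}\cup\{\pm\lambda^j:j\in\mathbb Z\}$ nearest to $\eta$. With $\delta:=\frac{\lambda-1}{\lambda+1}$, every $q\in Q_\lambda(\eta)$ satisfies $|q-\eta|\le\delta|\eta|$. The product form (3) below is the convexified version of a decomposition in [1].

**Lemma 1.** *For every $z\in\mathbb R^m$,*
$$\Phi_\lambda(z)=\{qd:\ q\in Q_\lambda(h(z)),\ d\in\operatorname{conv}\mathcal U,\ \langle d,z\rangle=h(z)\}. \tag{3}$$
*Every $u\in\Phi_\lambda(z)$ satisfies*
$$(1-\delta)\alpha^2\|z\|^2\le\langle u,z\rangle\le(1+\delta)\|z\|^2, \tag{4}$$
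$$\|z-u\|^2\le\big(1-(1-\delta^2)\alpha^2\big)\|z\|^2. \tag{5}$$
*Moreover, $\Phi_\lambda(z)\subset\partial F(z)$ for a convex function $F$ with $0\le F(z)\le\frac12\|z\|^2$.*

*Proof.* Since $\Phi_\lambda(0)=\{0\}$, let $z\ne0$ and $h=h(z)>0$. For $q>0$ and $v\in\mathcal U$,
$$\|z-qv\|^2=\|z\|^2-h^2+(q-h)^2+2q\big(h-\langle v,z\rangle\big).$$
Over the nonzero actions, this is minimal exactly when $\langle v,z\rangle=h$ and $q$ is a power of $\lambda$ nearest to $h$. The minimum is at most $\|z\|^2-(1-\delta^2)h^2$, so the zero action is not nearest. Taking convex hulls gives (3) and (5), and (4) follows from $\langle u,z\rangle=qh$.

Finally, take $F(z):=\max_{a\in\mathcal U^\lambda}\big(\langle a,z\rangle-\frac12\|a\|^2\big)$. The maximizers are the nearest actions, so they and their convex combinations are subgradients. □

### 2.2. Circle condition, coverings and Kashin's theorem

Given $0<k_1<k_2$, put
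$$k_0:=\frac{k_1+k_2}{2},\qquad \theta:=\arcsin\frac{k_2-k_1}{k_2+k_1}.$$
The circle condition for the sector $[k_1,k_2]$ is the following.

- **(A1)** $H:=G(I+k_0G)^{-1}$ belongs to $H^\infty$ and $\|H\|_{H^\infty}<1/(k_0\sin\theta)$.

By a Cayley transform, (A1) implies the frequency-domain hypothesis of [1], namely that $G(I+k_1G)^{-1}\in H^\infty$ and $(I+k_2G)(I+k_1G)^{-1}$ is strictly positive real.

Let $\operatorname{cov}_m(\theta)$ be the least number of closed caps of angular radius $\theta$ that cover the unit sphere of $\mathbb R^m$. Equivalently, it is the least size of a direction set with $\alpha\ge\cos\theta$. For fixed $\theta\in(0,\pi/2)$, it is known [14] that
$$\operatorname{cov}_m(\theta)=(\sin\theta)^{-m+o(m)}. \tag{6}$$
The area of a cap is proportional to $\int_0^{\sin\theta}r^{m-2}(1-r^2)^{-1/2}\,dr$. Substituting $r=t\sin\theta$ shows that it is at most $\sin^{m-1}\theta$ times the area of a hemisphere. Hence every direction set satisfies
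$$\operatorname{card}\mathcal U\ge2(1-\alpha^2)^{-(m-1)/2}. \tag{7}$$

**Theorem 1** (Kashin [11]; see [15, Lecture 4]). *There is an absolute constant $c\in(0,1]$ such that, for every $m$, some orthogonal $O\in\mathbb R^{m\times m}$ satisfies $\|z\|_1+\|Oz\|_1\ge c\sqrt m\,\|z\|$ for all $z\in\mathbb R^m$.*

### 2.3. Problem formulation

A direction set $\mathcal U$ *stabilizes* $G$ if there are $k>0$ and $\lambda_0>1$ such that (1)–(2) is GES for every $\lambda\in(1,\lambda_0]$. Thus only directions are counted, and refining the magnitudes must not destroy stability.

Let $N(G)$ be the least size of a direction set that stabilizes $G$, and let $N_{\rm sym}(G)$ be the least size of a symmetric one. The problem is to determine these numbers.

## 3. The Number of Directions in Nearest-Action Control

We begin with a criterion for the existence of a solution that passes through the actions $d,\lambda d,\lambda^2d,\dots$ in turn. For $K\in\mathbb R^{m\times m}$ and $d\in\operatorname{conv}\mathcal U$, define the cone
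$$\mathcal Z(K,d):=\{\zeta\in\mathbb R^m:\ \langle d,K\zeta\rangle=h(K\zeta)>0\}.$$

**Lemma 2.** *Let $J\subset(0,\infty)$ be a compact interval containing no pole of $G$, and put $\zeta(s):=-G(s)d$. Suppose that $\langle d,K\zeta(s)\rangle-1$ takes both signs on $J$, and that either*

*(a) $\zeta(J)\subset\operatorname{int}\mathcal Z(K,d)$, or*

*(b) $\zeta(J)\subset\mathcal Z(K,d)$ and $G=gI_m$ with $g$ scalar.*

*Then, for all $\lambda$ close enough to $1$, system (1) with $u\in\Phi_\lambda(-Ky)$ has an unbounded solution.*

*Proof.* For $s\in J$ put $T:=(\ln\lambda)/s$. Apply the input $u=\lambda^jd$ on $[jT,(j+1)T)$, $j\ge0$, from the initial state
$$x(0):=(\lambda I-e^{AT})^{-1}\int_0^Te^{At}Bd\,dt.$$
The inverse exists for $\lambda$ near $1$, because $(\lambda I-e^{AT})/T\to sI-A$ uniformly on $J$. By construction, $x(t+T)=\lambda x(t)$.

As $\lambda\to1$, we have $x(t)\to(sI-A)^{-1}Bd$ uniformly in $s\in J$ and $t\in[0,T]$. Hence
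$$-y(t)\to\zeta(s),\qquad -\dot y(t)\to s\,\zeta(s).$$
For $\lambda$ near $1$, it follows that $-y(t)\in\mathcal Z(K,d)$ on $[0,T]$. In case (b) this holds because $y(t)$ is a multiple of $d$. It also follows that $\eta(t):=\langle d,-Ky(t)\rangle$ is increasing on $[0,T]$.

By the intermediate value theorem, we can choose $s\in J$ with $\eta(0)=(1+\lambda^{-1})/2$. Then $\eta(T)=(1+\lambda)/2$, so $1\in Q_\lambda(\eta(t))$ on $[0,T]$. By (3), $d\in\Phi_\lambda(-Ky(t))$ on this interval. Since $\Phi_\lambda(\lambda z)=\lambda\Phi_\lambda(z)$, the feedback relation holds for all $t\ge0$. □

### 3.1. The exact worst case under the circle condition

The next lemma shows that a set too small to cover the sphere violates the sector on a ball of uniform size, whatever the gain.

**Lemma 3.** *There is $r=r(m,\theta)>0$ with the following property. For every direction set with fewer than $\operatorname{cov}_m(\theta)$ elements and every $K\ne0$, there are $v\in\mathcal U$ and unit vectors $a,b$ such that*
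$$\mathbb B_r(a)\subset\mathcal Z(K,v),\qquad \langle b,v\rangle\le-r,\qquad \langle b,a\rangle\ge\sin\theta+r.$$

*Proof.* Put $p:=\operatorname{cov}_m(\theta)-1$. The angular covering radius of a $p$-tuple of unit vectors is continuous and exceeds $\theta$. By compactness, it is at least $\theta+3\tau$ for some $\tau\in(0,\pi/2-\theta)$. Thus there is a cap of radius $\tau$ whose points all make an angle of at least $\theta+2\tau$ with every element of $\mathcal U$.

Consider those linear forms $\zeta\mapsto\langle v-v',K\zeta\rangle$ and $\zeta\mapsto\langle v,K\zeta\rangle$, with $v,v'\in\mathcal U$, that are not identically zero. Their kernels are at most $p^2$ hyperplanes. For $r$ small, depending only on $m,p,\tau$, the $r$-neighborhoods of these hyperplanes have total spherical area less than that of the cap. Choose $a$ in the cap outside all of them, and let $v$ maximize $\langle v,Ka\rangle$ over $\mathcal U$.

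None of these forms vanishes on $\mathbb B_r(a)$, so $v$ is a maximizer throughout this ball. Since $K\neq0$ and $\mathcal U$ spans $\mathbb R^m$, at least one form is present, so $K\zeta\ne0$ on the ball. Hence $\mathbb B_r(a)\subset\mathcal Z(K,v)$.

In a plane containing $v$ and $a$, place $v$ at angle $0$ and $a$ at angle $\varphi\in[\theta+2\tau,\pi]$. Take $b$ at angle $\max\{\varphi,\pi/2+\tau\}$. Then $\langle b,v\rangle\le-\sin\tau$ and $\langle b,a\rangle\ge\sin(\theta+\tau)$. Decreasing $r$ completes the proof. □

We now construct one transfer function that imitates every rank-one matrix somewhere on the positive real axis.

**Lemma 4.** *Let $0<\gamma_0<\gamma$ and $\rho>0$. There is a strictly proper real rational $H\in H^\infty$ with $\|H\|_{H^\infty}<\gamma$ and the following property. For all unit vectors $a,b$, there is an interval $[s_1,s_2]\subset(0,\infty)$ on which $H(s)=\vartheta(s)M(s)$, where the scalar $\vartheta$ and the matrix $M$ are continuous and*
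$$\|M(s)-ab^\top\|\le\rho,\qquad \vartheta(s_1)=0,\qquad 0<\vartheta\le\gamma\ \text{ on }(s_1,s_2],\qquad \vartheta(s_2)\ge\gamma_0.$$

*Proof.* Let $M_1,\dots,M_l$ be a $\rho/2$-net in the compact set of matrices $ab^\top$. Choose $\gamma_1\in(\gamma_0,\gamma)$ and $L>1$ with $\gamma_1\frac{L-1}{L+1}>\gamma_0$. For a large parameter $R$, put $\omega_j:=R^{4j}$ and
$$f(s):=\frac{R^2s}{(Rs+1)(s+R)},\qquad \beta(s):=\prod_{j=1}^l\frac{s-\omega_j}{s+\omega_j},$$
$$W(s):=\sum_{j=1}^l(-1)^{l-j}f(s/\omega_j)M_j,\qquad H:=\gamma_1\beta W.$$

On $\mathbb C_+$ we have $|\beta|\le1$ and $|f(s)|\le\min\{1,R|s|,R/|s|\}$. For each $s$, at most one of the numbers $|s|/\omega_j$ lies in $(R^{-2},R^2)$. Therefore $\|H\|_{H^\infty}\le\gamma_1(1+l/R)<\gamma$ for large $R$.

As $R\to\infty$, uniformly in $t\in[1,L]$,
$$(-1)^{l-j}\beta(\omega_jt)\to\frac{t-1}{t+1},\qquad (-1)^{l-j}W(\omega_jt)\to M_j.$$
Fix $R$ sufficiently large. Given $a,b$, choose $j$ with $\|M_j-ab^\top\|\le\rho/2$. Take $[s_1,s_2]=[\omega_j,L\omega_j]$, $\vartheta=(-1)^{l-j}\gamma_1\beta$ and $M=(-1)^{l-j}W$. The only zero of $\vartheta$ in this interval is $\omega_j$, and the claims follow. □

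**Proposition 1.** *Let $0<k_1<k_2$. Over all $m\times m$ systems satisfying (A0) and (A1), of arbitrary finite order,*
$$\max_G N(G)=\operatorname{cov}_m(\theta)=\Big(\frac{k_2+k_1}{k_2-k_1}\Big)^{m+o(m)}.$$
*Moreover, one such system has the following property. For every direction set with fewer than $\operatorname{cov}_m(\theta)$ elements and every $K\in\mathbb R^{m\times m}$, the feedback $u\in\Phi_\lambda(-Ky)$ admits an unbounded solution for all $\lambda$ close enough to $1$.*

*Proof.* For the upper bound, take $\alpha\ge\cos\theta$ and $k=k_0$. By (5),
$$\|u+k_0y\|\le k_0(\sin^2\theta+\delta^2)^{1/2}\|y\|.$$
For small $\delta$, (A1) and the bounded real lemma give a strict quadratic Lyapunov function. Hence $N(G)\le\operatorname{cov}_m(\theta)$.

For the lower bound, we may assume $k_0=1$ by scaling $G$ and $K$. Take $r$ from Lemma 3, put $\gamma:=1/\sin\theta$, and choose $\gamma_0<\gamma$ with $\gamma_0(\sin\theta+r)>1$. For $M=ab^\top$ we have
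$$\operatorname{adj}(I-tM)Mv=\langle b,v\rangle a,\qquad \det(I-tM)=1-t\langle b,a\rangle.$$
By uniform continuity, there is $\rho>0$ such that
$$\|\operatorname{adj}(I-tM)Mv-\langle b,v\rangle a\|<r^2, \tag{8}$$
$$|\det(I-tM)-1+t\langle b,a\rangle|<\gamma_0(\sin\theta+r)-1 \tag{9}$$
whenever $t\in[0,\gamma]$, the vectors $a,b,v$ have unit length, and $\|M-ab^\top\|\le\rho$. Take $H$ from Lemma 4 and a minimal realization of
$$G:=(I-H)^{-1}H.$$
Since $G(I+G)^{-1}=H$, this system satisfies (A1). It does not depend on $\mathcal U$ or $K$.

Now let $\operatorname{card}\mathcal U<\operatorname{cov}_m(\theta)$ and $K\ne0$. Take $v,a,b$ from Lemma 3 and the corresponding interval $[s_1,s_2]$ from Lemma 4. On this interval put
$$\nu(s):=-\operatorname{adj}(I-H(s))M(s)v,\qquad \chi(s):=\det(I-H(s)).$$
By (8), $\nu(s)/|\langle b,v\rangle|$ lies in the interior of $\mathbb B_r(a)$. Hence $\nu(s)\in\operatorname{int}\mathcal Z(K,v)$ on all of $[s_1,s_2]$.

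We have $\chi(s_1)=1$, while (9) gives $\chi(s_2)<0$. Let $s_*$ be the first zero of $\chi$. On $(s_1,s_*)$, the function $G$ has no pole and
$$\zeta(s)=-G(s)v=\frac{\vartheta(s)}{\chi(s)}\,\nu(s)\in\operatorname{int}\mathcal Z(K,v).$$
Furthermore, $\langle v,K\zeta(s)\rangle$ tends to $0$ as $s\downarrow s_1$ and to $+\infty$ as $s\uparrow s_*$. Lemma 2(a), applied on a compact subinterval, gives the unbounded solution.

The same argument shows that $s_*>0$ is a pole of $G$, which settles the case $K=0$. The asymptotic formula is (6). □

**Remark 1.** These unbounded solutions use genuine actions and switch at equally spaced times. The lower bound therefore does not depend on the convexification in (2).

### 3.2. Identical channels and the gain margin

The plant in Proposition 1 has a very large order. We next show that exponential growth also occurs for copies of one fixed scalar system, and identify its cause. We start with a class, not restricted to passive systems, for which any directions work.

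**Proposition 2.** *Suppose that $G(s)^{-1}=D_2s^2+D_1s+R(s)$, where $R\in H^\infty$, $D_1+D_1^\top\succ0$, and either $D_2=0$ or $D_2=D_2^\top\succ0$. There is $\kappa_0>0$, depending only on $G$, such that (1)–(2) is GES for every direction set, every $\lambda>1$ and every $k$ with $(1-\delta)\alpha^2k\ge\kappa_0$.*

*Proof.* Let $R(s)=R_0+R_1(sI-Z)^{-1}Y$ be a minimal realization, so that $Z$ is Hurwitz. A minimal realization of $G$ is then
$$D_2\ddot y+D_1\dot y+R_0y+R_1w=u,\qquad \dot w=Zw+Yy.$$
Its state is $(y,\dot y,w)$ if $D_2\succ0$. If $D_2=0$, its state is $(y,w)$ and all terms containing $D_2$ are omitted.

Let $P\succ0$ solve $PZ+Z^\top P=-I$. Choose $\sigma>0$ with $\sigma^2D_2\prec I$ and $2\sigma D_2\prec D_1+D_1^\top$. For $c>0$, the function
$$V:=\tfrac12\dot y^\top D_2\dot y+\sigma y^\top D_2\dot y+\tfrac12\|y\|^2+c\,w^\top Pw+\tfrac1kF(-ky)$$
lies between two positive multiples of the squared norm of the state.

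By Lemma 1 and the chain rule for convex functions [16, Lemme 3.3], the last term has derivative $-\langle u,\dot y\rangle$ almost everywhere. This cancels the contribution of $u$ to the derivative of the first term when $D_2\succ0$. When $D_2=0$, we substitute $u=D_1\dot y+R_0y+R_1w$ instead. In both cases,
$$\dot V=-\dot y^\top(D_1-\sigma D_2)\dot y-\dot y^\top R_1w-c\|w\|^2+y^\top\ell(y,\dot y,w)+\sigma\langle u,y\rangle,$$
where $\ell$ is linear and independent of $\mathcal U,\lambda,k$.

Fix $c$ so large that the first three terms form a negative definite form in $(\dot y,w)$. By (4), $\langle u,y\rangle\le-\kappa_0\|y\|^2$. For large $\kappa_0$, $\dot V$ is therefore bounded by a negative definite form in $(y,\dot y,w)$. □

Let $g\not\equiv0$ be a strictly proper scalar transfer function with minimal realization $(A_0,B_0,C_0)$. Then $gI_m$ is realized by $(A_0\otimes I_m,B_0\otimes I_m,C_0\otimes I_m)$. Let $\mathcal K$ be the set of $k>0$ for which $A_0-kB_0C_0$ is Hurwitz. When $\mathcal K\neq\emptyset$, define the *gain margin*
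$$\Gamma:=\sup\mathcal K/\inf\mathcal K\in(1,\infty].$$
Thus $\Gamma=\infty$ means that there are arbitrarily small or arbitrarily large stabilizing gains. Part (i) below uses the following genericity assumption.

- **(A2)** The function $g$ has no pole or zero on the imaginary axis. If its relative degree is two, the sum of its poles differs from the sum of its zeros.

**Proposition 3.** *Assume $\mathcal K\ne\emptyset$.*

*(i) If $\Gamma=\infty$ and (A2) holds, then every direction set stabilizes $gI_m$. In particular, $N(gI_m)=m+1$ and $N_{\rm sym}(gI_m)=2m$.*

*(ii) If $\Gamma<\infty$, then $c_1^m\le N_{\rm sym}(gI_m)\le c_2^m$ for constants $c_2\ge c_1>1$ depending only on $g$. Explicitly, if $A_0-kB_0C_0$ has an eigenvalue in $\mathbb C_+$ for every positive $k\notin[k_-,k_+]$, then*
$$N_{\rm sym}(gI_m)\ge2\,(1-k_-/k_+)^{-(m-1)/2}. \tag{10}$$

*(iii) If $g$ has a simple pole and a simple zero in $(0,\infty)$, then $N(gI_m)$ also lies between two such exponentials.*

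*Proof.* (i) If $\inf\mathcal K=0$, then $A_0$ is Hurwitz by continuity and (A2). Since $\|u\|\le2k\|y\|$, every small $k$ gives GES.

If $\sup\mathcal K=\infty$, the root-locus asymptotics show that $g$ has no zero in $\mathbb C_+$, has relative degree at most two, and has positive high-frequency gain. By (A2), $1/g=d_2s^2+d_1s+R(s)$ with $R\in H^\infty$. In relative degree one, $d_2=0$ and $d_1>0$. In relative degree two, $d_2>0$, and the real parts of the two unbounded branches tend to
$$-\frac{d_1}{2d_2}=\frac12\Big(\sum\text{poles}-\sum\text{zeros}\Big).$$
This limit is nonpositive, and it is nonzero by (A2). Hence $d_1>0$, and Proposition 2 applies in both cases.

(ii) For $k_0\in\mathcal K$, the system $gI_m$ satisfies (A1) for a small sector about $k_0$ that does not depend on $m$. Symmetrizing a covering gives $N_{\rm sym}(gI_m)\le2\operatorname{cov}_m(\theta)$. This proves the upper bound.

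Only finitely many $k>0$ give an imaginary closed-loop eigenvalue. Otherwise $g(i\omega)$ would be real for infinitely many $\omega$, so $g$ would be even and $\mathcal K$ empty. Since $\Gamma<\infty$, numbers $0<k_-<k_+<\infty$ as in the statement therefore exist.

Let a symmetric $\mathcal U$ stabilize $gI_m$ with gain $k$. We use two vectors $d$ satisfying
$$d\in\operatorname{conv}\mathcal U,\qquad h(d)=\|d\|^2. \tag{11}$$
The first is any element of $\mathcal U$, which has norm $1$. The second is $\alpha z_*$, where $z_*$ minimizes $h$ on the unit sphere. It has norm $\alpha$ and lies in $\mathbb B_\alpha(0)\subset\operatorname{conv}\mathcal U$.

By (3) and symmetry, $Q_\lambda(\eta\|d\|^2)\,d\subset\Phi_\lambda(\eta d)$ for every real $\eta$. Hence $x=\xi\otimes d$ solves (1)–(2) whenever
$$\dot\xi\in A_0\xi+B_0Q_\lambda(-k\|d\|^2C_0\xi).$$
Such $\xi$ satisfy $\dot\xi=\tilde A\xi+O(\delta\|\xi\|)$, where $\tilde A:=A_0-k\|d\|^2B_0C_0$.

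Suppose that $\tilde A$ has an eigenvalue in $\mathbb C_+$. Choose $\sigma>0$ so that $\tilde A-\sigma I$ still has one and has no imaginary eigenvalue. Lyapunov equations on its stable and unstable subspaces give a symmetric $P$, with a positive eigenvalue, such that $P\tilde A+\tilde A^\top P\succ2\sigma P$. For small $\delta$ we obtain $\frac{d}{dt}\xi^\top P\xi\ge2\sigma\,\xi^\top P\xi$. Solutions starting with $\xi^\top P\xi>0$ are then unbounded, a contradiction.

Consequently both $k$ and $k\alpha^2$ lie in $[k_-,k_+]$. Thus $\alpha^2\ge k_-/k_+$, and (7) gives (10).

(iii) The function $g$ changes sign at the simple pole and at the simple zero. Hence there are $0<k_-<k_+$ with the following property. For every positive $\kappa\notin[k_-,k_+]$, there is a pole-free compact interval in $(0,\infty)$ on which $g<0$ and $-\kappa g-1$ takes both signs.

Let $\mathcal U$ be any direction set that stabilizes $gI_m$ with gain $k$. The two vectors in (11) do not require symmetry. For either of them, $-g(s)d\in\mathcal Z(kI,d)$ whenever $g(s)<0$. Lemma 2(b) therefore forces $k\|d\|^2\in[k_-,k_+]$, and we conclude as in (ii). □

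### 3.3. Dimension-free stabilization with one-sided directions

The proof of Proposition 3(ii) allows an oscillation along a line, which requires two opposite directions. We now construct sets in which directions can nearly cancel only if many of them take part. Inequality (12) is the standard null-space form of Kashin's theorem; see [17]. The additional step is a choice of signs that makes the vectors surround the origin.

**Lemma 5.** *There is an absolute constant $c_*>0$ with the following property. For every $m$, there is $U\in\mathbb R^{m\times2m}$ whose columns are two orthonormal bases, together forming a direction set with $\alpha\ge c_*/\sqrt m$, such that*
$$c_*\|\mu\|\le\|U\mu\|+\|\mu\|_1/\sqrt m\qquad\text{for all }\mu\in\mathbb R^{2m}. \tag{12}$$

*Proof.* Take $c$ and $O$ from Theorem 1, and start with $U=[\,I\ \ {-O^\top}]$. Then $UU^\top=2I$ and $\ker U=\{(z,Oz):z\in\mathbb R^m\}$. Write $\mu=\mu'+\mu''$ with $\mu'\in\ker U$ and $\mu''\perp\ker U$. We have $\|\mu''\|=\|U\mu\|/\sqrt2$ and
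$$\|\mu'\|\le\frac{\sqrt2}{c\sqrt m}\|\mu'\|_1\le\frac{\sqrt2}{c}\Big(\frac{\|\mu\|_1}{\sqrt m}+\|U\mu\|\Big).$$
This proves (12) for any $c_*\le c/3$. Changing the signs of columns preserves (12).

Put $t:=c^2/48$ and $\nu:=(\xi,O\xi)\in\ker U$, where $\xi$ is a standard Gaussian vector. Each entry of $\nu$ is standard normal, so $\mathbb P(|\nu_i|<t)\le t$ and $\mathbb E|\nu_i|\le1$. By Markov's inequality, some outcome has $\|\nu\|_1\le6m$ and at most $6mt$ entries of modulus below $t$. Fix this outcome. Whenever $\nu_i<0$, change the sign of both $\nu_i$ and the $i$-th column. Now $U\nu=0$ and $\nu\ge0$ entrywise.

For a unit vector $z$, the vector $\zeta:=U^\top z$ satisfies $\|\zeta\|=\sqrt2$, $\|\zeta\|_1\ge c\sqrt m$ and $\sum_i\nu_i\zeta_i=0$. Therefore
$$\frac{tc\sqrt m}{2}=t\big(c\sqrt m-\sqrt{12mt}\big)\le\sum_i\nu_i|\zeta_i|=2\sum_i\nu_i\max\{\zeta_i,0\}\le12m\,h(z).$$
The lemma follows with $c_*=tc/24$. □

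We consider channels that satisfy the following assumption.

- **(A3)** For some $k_1>0$, the function $g/(1+k_1g)$ is positive real. Moreover, $s=0$ is not a zero of $g$.

By the standard properties of positive real functions, such a $g$ has relative degree one and no zero in $\mathbb C_+$, and its imaginary zeros are simple. The absence of a zero at the origin lets us cancel these zeros with a positive filter.

**Lemma 6.** *Under (A3), there are $a>0$ and a real function $\psi$, with $\psi(t)\ge e^{-at}$ for $t\ge0$, whose transform $\hat\psi$ is rational, stable, strictly proper and vanishes at every imaginary zero of $g$.*

*Proof.* Let $i\omega_j$ be these zeros, so that the $\omega_j$ are distinct and nonzero. Put $\psi(t):=e^{-at}\big(2+\sum_jb_je^{i\omega_jt}\big)$. The conditions $\hat\psi(i\omega_l)=0$ read
$$\sum_j\frac{a}{a+i(\omega_l-\omega_j)}\,b_j=-\frac{2a}{a+i\omega_l}.$$
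As $a\to0$, the matrix of this system tends to $I$ and its right-hand side tends to $0$. For small $a$ there is thus a unique solution, and it satisfies $\sum_j|b_j|\le1$. By uniqueness it is conjugate-symmetric, so $\psi$ is real. □

**Proposition 4.** *Assume (A3). There are positive constants $\kappa,\epsilon_0,c,\sigma$, depending only on $(A_0,B_0,C_0)$, for which the following holds for every $m$. Use the directions of Lemma 5, the gain $k=\kappa m$ and any $\lambda\in(1,3]$. Let*
$$A=A_0\otimes I_m+\Delta,\qquad B=B_0\otimes I_m,\qquad C=C_0\otimes I_m,$$
*where $\Delta$ is any matrix with $\|\Delta\|\le\epsilon_0$. Then all solutions of (1)–(2) satisfy $\|x(t)\|\le ce^{-\sigma t}\|x(0)\|$.*

*Proof.* Fix $k_1$ as in (A3) and put $\kappa:=4k_1/c_*^2$. We write $\lesssim$ for an inequality up to a factor independent of $m$, $\lambda$, $\epsilon_0$, $\Delta$, the solution and the horizon $T$.

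Put $z=-ky$. By (3) and measurable selection, $u=U\mu$ with $\mu(t)\ge0$ entrywise, where $q:=\|\mu\|_1$ satisfies $\frac12h(z)\le q\le\frac32h(z)$. The dissipated power $S:=-\langle u,y\rangle=qh(z)/k$ therefore satisfies
$$S\ge2k_1\|y\|^2,\qquad q^2/m\le\tfrac32\kappa S.$$
With $E^2:=\int_0^TS\,dt$, this gives
$$\|y\|_T+\|q\|_T/\sqrt m\lesssim E. \tag{13}$$

*Step 1: energy balance.* The positive real lemma provides $P\succ0$ with $PB_0=C_0^\top$ and
$$P(A_0-k_1B_0C_0)+(A_0-k_1B_0C_0)^\top P\preceq0.$$
For $V:=\frac12x^\top(P\otimes I)x$ we obtain
$$\dot V\le-S+k_1\|y\|^2+\epsilon_0\|P\|\|x\|^2\le-\tfrac12S+\epsilon_0\|P\|\|x\|^2.$$
Hence
$$\|x(T)\|+E\lesssim\|x(0)\|+\sqrt{\epsilon_0}\,\|x\|_T. \tag{14}$$

*Step 2: a positive average of the input.* Put $f:=\Delta x$ and take $\psi$ from Lemma 6. Solutions grow at most exponentially, so we may take Laplace transforms:
$$\hat\psi\hat u=\frac{\hat\psi}{g}\,\hat y-\Big(\frac{\hat\psi}{g}\,C_0(sI-A_0)^{-1}\otimes I\Big)\big(x(0)+\hat f\big).$$
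The factor $1/g$ cancels the poles of $(sI-A_0)^{-1}$, and $\hat\psi$ cancels the imaginary poles of $1/g$. Both filters on the right are therefore stable. The first is proper and the second is strictly proper. By causality,
$$\|\psi*u\|_T\lesssim\|y\|_T+\|x(0)\|+\|f\|_T.$$
Now $U(\psi*\mu)=\psi*u$ and $\|\psi*\mu\|_1=\psi*q$ at every time. Applying (12) to $\psi*\mu$ and using (13) yields
$$\|\psi*\mu\|_T\lesssim E+\|x(0)\|+\epsilon_0\|x\|_T. \tag{15}$$

*Step 3: recovery of the state.* By observability, choose $L$ so that $A_L:=A_0-LC_0$ satisfies $\|e^{A_Lt}\|\lesssim e^{-at}\le\psi(t)$. Write the system as
$$\dot x=(A_L\otimes I)x+(B_0\otimes I)U\mu+(L\otimes I)y+f.$$
In the variation of constants formula, $\mu$ contributes $U(\beta_i*\mu)$ to the $i$-th block of $x$, where $\beta_i(t)$ is the $i$-th entry of $e^{A_Lt}B_0$. Since $\mu\ge0$ and $|\beta_i|\lesssim\psi$, we have $|\beta_i*\mu|\lesssim\psi*\mu$ entrywise. Together with $\|U\|=\sqrt2$, (13) and (15), this gives
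$$\|x\|_T\lesssim E+\|x(0)\|+\epsilon_0\|x\|_T. \tag{16}$$

For a sufficiently small $\epsilon_0$, independent of $m$, (14) and (16) imply $\|x\|_T+\|x(T)\|\lesssim\|x(0)\|$. Applying this from each initial time $t\le T$ gives $\|x(T)\|\lesssim\|x(t)\|$. Therefore
$$T\|x(T)\|^2\lesssim\|x\|_T^2\lesssim\|x(0)\|^2.$$
The norm of the state is thus halved after a fixed time independent of $m$, and iteration completes the proof. □

## 4. Illustrative Examples

**The weak sector condition is not sufficient.** Consider
$$\dot x=x+4u_2,\qquad y=(3x,\,4x)^\top,$$
with $k_1=1/5$ and $k_2=6/5$. Here $H(s)=CB/(s+51/5)$, so $\|H\|_{H^\infty}=100/51<2$ and (A1) holds.

Let $\mathcal U$ be the equilateral triangle containing $(1,0)^\top$, for which $\alpha=1/2$. Take $k=1$ and $\lambda\le3/2$. By (4), the feedback satisfies the weak sector condition of [1],
$$k_1\|y\|^2\le\langle-u,y\rangle\le k_2\|y\|^2.$$
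Nevertheless, for $x<0$ the direction nearest to $-y$ is $(1,0)^\top$. Then $u_2=0$, and $x(t)=-e^t$ is a solution. Thus [1, Theorem 1] does not hold as stated.

For this sector $\sin\theta=5/7$. By Proposition 1, the worst-case number of directions is four when $m=2$. By (7), it exceeds one thousand when $m=20$.

**Opposite directions can be exponentially costly.** Consider the channel with matrices
$$A_\epsilon=\begin{bmatrix}1&0&-1\\0&0&1\\1&-1&\epsilon\end{bmatrix},\qquad B_0=C_0^\top=\begin{bmatrix}1\\0\\0\end{bmatrix}.$$
Its transfer function satisfies
$$\frac1{g_\epsilon(s)}=s-1+\frac{s}{s^2-\epsilon s+1}.$$
For $\epsilon=0$, (A3) holds with $k_1=1$. Proposition 4 therefore applies to $g_\epsilon I_m$ for $0<\epsilon\le\epsilon_0$, with $\Delta=(A_\epsilon-A_0)\otimes I_m$.

Under the linear gain $k=1+a$, the characteristic polynomial is
$$s^3+(a-\epsilon)s^2+(2-a\epsilon)s+a.$$
It is Hurwitz for $a=1$ and $0<\epsilon\le1/4$. If $k\notin[1,1+2/\epsilon]$, it has a negative coefficient and hence a root in $\mathbb C_+$. By (10), for each $0<\epsilon\le\min\{\epsilon_0,1/4\}$ and all $m\ge2$,
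$$N(g_\epsilon I_m)\le2m,\qquad N_{\rm sym}(g_\epsilon I_m)\ge2\,(1+\epsilon/2)^{(m-1)/2}.$$
In particular, for large $m$ the set $\mathcal U$ of Lemma 5 stabilizes this plant, while $\mathcal U\cup(-\mathcal U)$ does not stabilize it with any scalar gain.

**A zero at the origin must be excluded.** The function $g(s)=s/((s-1)(s-2))$ satisfies the positive-realness part of (A3) with $k_1=3$. The perturbation $\Delta=\epsilon I$ replaces it by $g(s-\epsilon)$. For $0<\epsilon<1$, this function is stabilized by the gain $6$ and has a simple positive zero and simple positive poles. By Proposition 3(iii), its copies need exponentially many directions. Hence Proposition 4 fails without the second part of (A3).

## 5. Conclusion

For NAC with all sufficiently fine logarithmic magnitudes, we determined the exact worst-case number of directions under the circle condition. For generic, gain-stabilizable identical channels with symmetric directions and a scalar gain, the gain margin decides between $2m$ and exponentially many directions. For some channels with oscillatory unstable zeros, $2m$ one-sided directions avoid the exponential cost.

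The lower bounds concern the memoryless nearest-action rule. They do not address other selection rules, controllers with memory, or a coarse step $\lambda$ tuned to the plant. The growth of $N(gI_m)$ for channels covered by neither Proposition 3(i), Proposition 3(iii) nor Proposition 4 remains open.

## References

[1] M. Z. Almuzakki, B. Jayawardhana, A. Tanwani, A. I. Vakis, Exponential stabilization of linear systems using nearest-action control with countable input set, arXiv:2412.02238 (2024).

[2] M. Z. Almuzakki, B. Jayawardhana, A. Tanwani, Nearest neighbor control for practical stabilization of passive nonlinear systems, Automatica 141 (2022).

[3] N. Elia, S. K. Mitter, Stabilization of linear systems with limited information, IEEE Trans. Automat. Control 46 (2001).

[4] M. Fu, L. Xie, The sector bound approach to quantized feedback control, IEEE Trans. Automat. Control 50 (2005).

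[5] F. Bullo, D. Liberzon, Quantized control via locational optimization, IEEE Trans. Automat. Control 51 (2006); section numbering as in arXiv:math/0212307.

[6] Y. Zhou, A. Polyakov, G. Zheng, M. Nagahara, Discrete homogeneity and quantizer design for nonlinear homogeneous control systems, arXiv:2601.05526 (2026).

[7] S. Magnússon, C. Enyioha, N. Li, C. Fischione, V. Tarokh, Convergence of limited communication gradient methods, IEEE Trans. Automat. Control 63 (2018).

[8] G. N. Nair, R. J. Evans, Stabilizability of stochastic linear systems with finite feedback data rates, SIAM J. Control Optim. 43 (2004).

[9] H. K. Khalil, Nonlinear Systems, 3rd ed., Prentice Hall, 2002.

[10] K. Shi, I. R. Manchester, Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping, arXiv:2605.06097 (2026).

[11] B. S. Kashin, Diameters of some finite-dimensional sets and classes of smooth functions, Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977).

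[12] Yu. Lyubarskii, R. Vershynin, Uncertainty principles and vector quantization, IEEE Trans. Inform. Theory 56 (2010).

[13] R. F. Brammer, Controllability in linear autonomous systems with positive controllers, SIAM J. Control 10 (1972).

[14] C. A. Rogers, Covering a sphere with spheres, Mathematika 10 (1963).

[15] K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, MSRI Publications 31, Cambridge University Press, 1997.

[16] H. Brézis, Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert, North-Holland, 1973.

[17] B. S. Kashin, V. N. Temlyakov, A remark on compressed sensing, Math. Notes 82 (2007).
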